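\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Marginal Independence and Likelihood Maxima]{Marginal Independence and Doubly Exponentially Many Likelihood Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ponce-Carri\'on and Sullivant \cite{ps} showed that a discrete marginal independence model becomes a smooth toric variety when written in cdf coordinates. We show that this structure allows doubly exponentially many maxima of the likelihood function. For each $n\geq 106$ we construct a simplicial complex model on $n$ binary random variables, and a table of bounded counts, some of them zero, for which the number of maximum likelihood estimates is finite and at least $2^{2^{n-98}}$. At least as many strict local maxima occur for an open set of strictly positive data. This is optimal up to a constant factor in the exponent, since the maximum likelihood degree of every marginal independence model on $n$ binary random variables is at most $6^{2^n}$.
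\end{abstract}
\maketitle

\section{Introduction}

A marginal independence model consists of the distributions under which prescribed groups of random variables are independent. Drton and Richardson \cite{dr} studied the binary models given by bidirected graphs and fitted them with an iterative local algorithm. Boege, Petrovi\'c, and Sturmfels \cite{bps} studied the models given by simplicial complexes and computed maximum likelihood (ML) degrees in small cases. Ponce-Carri\'on and Sullivant \cite{ps} placed both families in one framework. They proved that for finite state spaces every such model is a smooth affine toric variety in the coordinates given by the cumulative distribution function (cdf).

It is natural to ask how far this theorem extends to estimation. A model that is toric in \emph{probability} coordinates is log-linear. For strictly positive data its likelihood has a single local maximum \cite{sullivant}, and its ML degree is at most its degree \cite{hs}. A linear change of coordinates need not preserve these properties, and multimodality is known in related Gaussian models \cite{sur}. Still, one might expect the number of maxima to be moderate. For instance, a binary simplicial complex model has degree at most $n!$, and it becomes a linear model, with concave log-likelihood, once its $n$ one-dimensional marginals are fixed.

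In this paper we determine the worst case for binary random variables, up to a constant factor in the exponent. In Section \ref{sec:upper} we derive an upper bound from the equations in \cite{ps} and B\'ezout's theorem. The remaining sections show that this bound has the right order.

\begin{thm*}
For every $n\geq106$ there is a simplicial complex model on $n$ binary random variables, given by $O(n)$ statements, and a table of nonnegative integer counts, bounded by an absolute constant, for which the number of maximum likelihood estimates is finite and at least $2^{2^{n-98}}$.
\end{thm*}

Moreover, $2^{\Omega(2^n)}$ of these estimates are pairwise separated in total variation by a small absolute constant. We are not aware of an earlier lower bound of order $2^{\Omega(2^n)}$ for these models, even for the ML degree.

The set of estimates in our example is the intersection of a polytope with one quadric. In Section \ref{sec:tables} we show that vanishing margins can encode a chain of linear equations whose length is a constant fraction of the size of the table. This is the step that gives the sharp order, and it uses the reflected Gray code. In Section \ref{sec:polytope} we choose the chain so that the polytope touches the quadric in many points.

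Several ingredients have predecessors. De Loera and Onn \cite{do} encode arbitrary rational polytopes in three-way tables with fixed margins, at a polynomial cost in size, whereas we can afford only a constant factor. Our chain is a variant of the folding construction of Ben-Tal and Nemirovski \cite{bn} and of Yarotsky's approximation of the parabola \cite{yar}. Pardalos and Vavasis \cite{pv} showed that one nonconvex direction already makes quadratic programming hard. We also use the known fact that a constrained estimate may put mass on unobserved cells; see \cite{gs}.

Finally, in Section \ref{sec:model} we build the model and the data, and we combine the two bounds.

\begin{thm*}
Over all marginal independence models on $n$ binary random variables, each of the following is $2^{\Theta(2^n)}$: the largest finite number of maximum likelihood estimates, the largest number of strict local maxima for strictly positive data, and the largest ML degree. The lower bounds hold for models of degree at most $n!$.
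\end{thm*}

\section{The likelihood function of a marginal independence model}\label{sec:upper}

In this section we recall the equations of a discrete marginal independence model and use them to bound the number of maxima of its likelihood function.

Let $X_1,\ldots,X_n$ have state spaces $[r_1],\ldots,[r_n]$. Put $\cR=[r_1]\times\cdots\times[r_n]$ and $R=\#\cR$. A partial set partition $\pi_1|\cdots|\pi_k$ of $[n]$ with $k\geq 2$ stands for the statement that $X_{\pi_1},\ldots,X_{\pi_k}$ are mutually independent. Let $\cC$ be a set of such statements that is closed under implication; these are the split closed order ideals of \cite{ps}. The model $\cm_\cC$ is the set of distributions $p=(p_i)_{i\in\cR}$ satisfying $\cC$. It is a compact subset of the probability simplex.

A nonempty subset of $[n]$ is \emph{disconnected} if it is the union of the blocks of a member of $\cC$, and \emph{connected} otherwise. The \emph{cdf coordinates} are $q_i=\sum_{j\leq i}p_j$. The \emph{support} of $i\in\cR$ is $\{l: i_l\neq r_l\}$. For $S\subseteq[n]$, let $i_S$ agree with $i$ on $S$ and have entry $r_l$ at each $l\notin S$.

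\begin{thm}[\cite{ps}]\label{thm:ps}
The maximal connected subsets of a disconnected set form a partition of it. A distribution lies in $\cm_\cC$ if and only if
\begin{equation}\label{eq:ps}
q_i=q_{i_{\pi_1}}\cdots q_{i_{\pi_k}}
\end{equation}
for every $i\in\cR$ with disconnected support, where $\pi_1,\ldots,\pi_k$ are the maximal connected subsets of that support.
\end{thm}

Let $V_\cC\subseteq\cc^\cR$ be defined by \eqref{eq:ps} and $\sum_i p_i=1$. In cdf coordinates it is the graph of a polynomial map, so it is smooth and irreducible.

\begin{defn}
For nonzero data $u\in\rr_{\geq0}^\cR$, the \emph{likelihood function} is $L_u(p)=\prod_i p_i^{u_i}$, where $0^0=1$. A \emph{maximum likelihood estimate} is a point at which $L_u$ attains its global maximum on $\cm_\cC$. The \emph{ML degree} \cite{chks} is the number of critical points of $\sum_i u_i\log p_i$ on $\{p\in V_\cC:\prod_i p_i\neq0\}$ for generic $u$, that is, for $u$ outside a certain proper algebraic subset of $\cc^\cR$.
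\end{defn}

The next proof is a standard count of solutions to the Lagrange equations; compare \cite{hks}.

\begin{prop}\label{prop:bezout}
The ML degree of $\cm_\cC$ is at most $6^R$.
\end{prop}

\begin{proof}
For each $i$ with disconnected support $D$, choose a maximal connected subset $\pi$ of $D$ and form the quadric $q_i-q_{i_\pi}q_{i_{D\setminus\pi}}$. Call these quadrics $f_1,\ldots,f_c$, and let $f_0=q_{r_1\cdots r_n}-1$. By induction on $\#D$, the polynomials $f_0,\ldots,f_c$ define $V_\cC$. Their Jacobian with respect to the $q_i$ with empty or disconnected support is unitriangular when supports are ordered by size. Hence their differentials are linearly independent everywhere, and $\dim V_\cC=R-c-1$.

If $u$ has no zero entry, the critical points therefore correspond bijectively to the solutions $(p,\lambda)$ of
\[
f_0(p)=\cdots=f_c(p)=0,\qquad
u_i=p_i\sum_{j=0}^c\lambda_j\frac{\partial f_j}{\partial p_i}(p)\quad(i\in\cR).
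\]
These solutions form a fiber of a polynomial map $V_\cC\times\cc^{c+1}\to\cc^\cR$. Its domain has dimension $R$, so a generic fiber is finite. By B\'ezout's theorem such a fiber has at most $2^c3^R\leq6^R$ points.
\end{proof}

Our example has maxima on the boundary of the simplex. A small change in the data moves them into the interior.

\begin{prop}\label{prop:perturb}
Suppose that $L_u$ has $M$ distinct strict local maxima on $\cm_\cC$. Then there is a nonempty open set of strictly positive data $u'$ for which $L_{u'}$ has at least $M$ strict local maxima at strictly positive distributions. Moreover, the ML degree of $\cm_\cC$ is at least $M$.
\end{prop}

\begin{proof}
Replace each $X_l$, independently and with small probability, by a fresh uniform variable. This preserves every marginal independence statement, so strictly positive distributions are dense in $\cm_\cC$.

Choose disjoint closed balls $U_1,\ldots,U_M$ centered at the given maxima, so that each center is the only maximizer of $L_u$ on $U_j\cap\cm_\cC$. By continuity and density, the interior of $U_j$ contains a strictly positive $p^{(j)}\in\cm_\cC$ at which $L_u$ exceeds its supremum on $\partial U_j\cap\cm_\cC$. Let $u'\in u+(0,\tau)^\cR$. Then $L_{u'}\leq L_u$ on the simplex, and $L_{u'}(p^{(j)})\to L_u(p^{(j)})$ as $\tau\to0$. Thus, for small $\tau$, the maximum of $L_{u'}$ on $U_j\cap\cm_\cC$ is attained in the interior of $U_j$. The maximum is positive, so it is attained at a strictly positive distribution, which is then a critical point on $V_\cC$.

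Now restrict to the generic $u'$ in this open box. The ML degree is at least $M$, since we have found $M$ critical points. Each of these local maxima is strict, since otherwise there would be infinitely many local maxima nearby, and hence infinitely many critical points.
\end{proof}

For a simplicial complex $\Sigma$ on $[n]$, the \emph{simplicial complex model} $\cm_\Sigma$ consists of the distributions under which the variables in each face are mutually independent. We end this section with the precise form of our lower bound, which is proved in Section \ref{sec:model}.

\begin{thm}\label{thm:main}
There are absolute constants $K$ and $\delta>0$ with the following property. Let $n\geq106$ and $N=2^{n-97}-n-88$, so that $N\geq2^{n-98}$. There is a simplicial complex $\Sigma$ on $[n]$ with at most $Kn$ facets, and a table $u$ with entries in $\{0,1,\ldots,K\}$, such that
\begin{enumerate}
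\item the binary model $\cm_\Sigma$ has exactly $2^N$ maximum likelihood estimates for $u$;
\item at least $2^{N/6}$ of them have pairwise total variation distance at least $\delta$.
\end{enumerate}
\end{thm}

\section{Tables with vanishing margins}\label{sec:tables}

In this section we store a long sequence of vectors in a table, in such a way that a linear equation between consecutive vectors can be imposed by fixing one entry. From now on $m=n-97\geq9$ and $\ell=2^m-1$.

We identify a binary vector with the set of its coordinates that equal $1$. A \emph{table} is a real function on such vectors, which we call \emph{cells}. Its \emph{$S$-margin} is obtained by summing out the coordinates outside $S$. For a family $\Gamma$ that is closed under taking subsets, $\cL(\Gamma)$ is the space of tables whose $S$-margin is zero for all $S\in\Gamma$.

\subsection{Boxes along the Gray code}
Consider the following edges of the cube $\{0,1\}^m$. In direction $1$ take all edges. In direction $j\geq2$ take the edges joining $h\cup\{j-1\}$ to $h\cup\{j-1,j\}$, for $h\subseteq\{j+1,\ldots,m\}$. These edges form a Hamiltonian path from $\emptyset$ to $\{m\}$, the reflected Gray code. Indeed, they consist of two copies of the path for $m-1$, joined by the edge from $\{m-1\}$ to $\{m-1,m\}$. Write $x_0=\emptyset,x_1,\ldots,x_\ell$ for the vertices in order, and $e_i$ for the edge from $x_{i-1}$ to $x_i$.

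\begin{defn}
Divide $[m]$ into five \emph{classes}: $\{1\}$, $\{2\}$, and the three residue classes modulo $3$ in $\{3,\ldots,m\}$. For $j$ in the class $J$, put
\[
D_j=\{j\}\cup\{j'-2:\ j'\in J,\ j'<j\}.
\]
Let $\Gamma_J$ be the family of subsets of $[m]$ that contain no $D_j$ with $j\in J$.

Suppose $e_i$ has direction $j\in J$ and smaller endpoint $b$. We say that $e_i$ has class $J$, and we define its \emph{box} as $Q_i=\{b\cup S: S\subseteq D_j\}$. The table $\chi_i$ equals $(-1)^{\#x-\#x_{i-1}}$ at $x\in Q_i$ and is zero elsewhere. In particular, $\chi_i(x_{i-1})=1$ and $\chi_i(x_i)=-1$.
\end{defn}

\begin{ex}
For $m=9$ and $J=\{3,6,9\}$ we have $D_3=\{3\}$, $D_6=\{1,6\}$ and $D_9=\{1,4,9\}$. The edge joining $\{5\}$ to $\{5,6\}$ has a box with four cells, namely $\{5\}$, $\{1,5\}$, $\{5,6\}$ and $\{1,5,6\}$. Only the last of these is outside $\Gamma_J$.
\end{ex}

\begin{lemma}\label{lem:gray}
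Let $J$ be a class.
\begin{enumerate}
\item The boxes of the edges of class $J$ are pairwise disjoint.
\item The tables in $\cL(\Gamma_J)$ that vanish outside these boxes are exactly the linear combinations of the $\chi_i$ with $e_i$ of class $J$.
\item $\Gamma_J$ has at most $\#J$ maximal members.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Two boxes with the same direction $j$ differ in a coordinate larger than $j$, and such coordinates are constant on both. Suppose the directions are $j'<j$, so that $3\leq j'\leq j-3$. Every cell of the first box contains $j'-1$. No cell of the second does, because its elements in $[j]$ lie in $D_j\cup\{j-1\}$, and no element of $D_j$ is congruent to $j-1$ modulo $3$.

(2) Let $e_i$ have direction $j\in J$. Each $S\in\Gamma_J$ omits an element of $D_j$, and summing out that coordinate annihilates $\chi_i$. So $\chi_i\in\cL(\Gamma_J)$.

For the converse, consider the largest cell $b\cup D_j$ of $Q_i$ and let $j'\in J\setminus\{j\}$. If $j'<j$, this cell omits $j'\in D_{j'}$. If $j'>j$, it omits $j-2\in D_{j'}$. It follows that all the other cells of $Q_i$ belong to $\Gamma_J$. Given a table in $\cL(\Gamma_J)$ that vanishes outside the boxes, subtract multiples of the $\chi_i$ to make it vanish at the largest cell of each box. The remainder $g\in\cL(\Gamma_J)$ is supported on $\Gamma_J$. If $g\neq0$, let $S$ be a maximal set with $g(S)\neq0$. Then $\sum_{x\supseteq S}g(x)=g(S)$ is a nonzero entry of the $S$-margin, a contradiction.

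(3) Given $S\in\Gamma_J$, let $j$ be the least element of $J$ such that $j-2\notin S$ or $j=\max J$. Then $S$ omits all $j'\in J$ with $j'\leq j$, and it omits $j-2$ if $j<\max J$. Every set with these two properties lies in $\Gamma_J$. So each $j$ accounts for at most one maximal member.
\end{proof}

By part (1), consecutive edges have different classes. Note also that $e_1$ has class $\{1\}$, and that the cell $\emptyset$ lies in no box of any other class.

\subsection{Combining tables}
We need $18$ tables of each class. Let $T$ be the set of the $90$ pairs $v=(J,a)$, where $J$ is a class and $a\in[18]$. We call these pairs \emph{tags} and write $\Gamma_v=\Gamma_J$. A cell of $\{0,1\}^{[m]\sqcup T}$ is written $y=(x,W)$, with $x\subseteq[m]$ and $W\subseteq T$.

\begin{defn}\label{def:gamma}
Let $\Gamma$ consist of all subsets of the sets
\[
[m]\cup(T\setminus\{v,v'\})\quad(v\neq v')
\qquad\text{and}\qquad
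S\cup(T\setminus\{v\})\quad(S\in\Gamma_v).
\]
\end{defn}

\begin{lemma}\label{lem:layers}
Let $g$ be a table with $g(x,\emptyset)=0$ for all $x$, and put $g_v(x)=g(x,\{v\})$. Then $g\in\cL(\Gamma)$ if and only if $g_v\in\cL(\Gamma_v)$ for all $v\in T$ and
\begin{equation}\label{eq:layers}
g(x,W)=(-1)^{\#W-1}\sum_{v\in W}g_v(x)\qquad\text{for all }(x,W).
\end{equation}
\end{lemma}

\begin{proof}
The margins of the first kind in Definition \ref{def:gamma} vanish if and only if, for each $x$, all mixed second differences of the function $W\mapsto(-1)^{\#W-1}g(x,W)$ vanish. Since this function is zero at $\emptyset$, that is equivalent to \eqref{eq:layers}. When \eqref{eq:layers} holds and $v\notin W$, we have
\[
g(x,W)+g(x,W\cup\{v\})=(-1)^{\#W}g_v(x).
\]
So the margin of $g$ on $S\cup(T\setminus\{v\})$ vanishes if and only if the $S$-margin of $g_v$ does.
\end{proof}

\begin{defn}\label{def:chain}
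A \emph{chain table} is a table $g\in\cL(\Gamma)$ that vanishes at every cell $(x,\emptyset)$, and at every cell $(x,\{v\})$ such that $x$ lies in no box of the class of $v$. The \emph{capacity} of the cell $y=(x,W)$ is $\omega(y)=2^{\#W-1}$.
\end{defn}

\begin{prop}\label{prop:chain}
Chain tables correspond bijectively to arrays $\xi\in\rr^{[\ell]\times[18]}$, through \eqref{eq:layers} and
\[
g_{(J,a)}=\sum_{e_i\text{ of class }J}\xi_{i,a}\,\chi_i .
\]
This correspondence has the following properties.
\begin{enumerate}
\item $|g(y)|\leq\omega(y)$ for all $y$ if and only if $|\xi_{i,a}|\leq1$ for all $i$ and $a$.
\item Let $i\in[\ell]$ and $F,F'\subseteq[18]$, with $F'=\emptyset$ if $i=1$. Let $W$ consist of the tags with index in $F$ and the class of $e_i$, together with the tags with index in $F'$ and the class of $e_{i-1}$. Then
\begin{equation}\label{eq:read}
(-1)^{\#W-1}g(x_{i-1},W)=\sum_{a\in F}\xi_{i,a}-\sum_{a\in F'}\xi_{i-1,a}.
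\end{equation}
\item $g(\emptyset,W)=0$ whenever $W$ contains no tag of class $\{1\}$.
\end{enumerate}
\end{prop}

\begin{proof}
The bijection follows from Lemmas \ref{lem:gray} and \ref{lem:layers}. Boxes of one class are disjoint, so $g_{(J,a)}=\xi_{i,a}\chi_i$ on each box $Q_i$ of class $J$. Thus the bounds on $\xi$ are equivalent to the bounds on $g$ at the cells with $\#W=1$. These imply the other bounds because $\#W\leq2^{\#W-1}$, which proves (1). Part (2) holds because $\chi_i(x_{i-1})=1$ and $\chi_{i-1}(x_{i-1})=-1$, and the two edges have different classes. Part (3) holds because $\emptyset$ lies in no box of the classes involved.
\end{proof}

\section{A polytope that touches a quadric}\label{sec:polytope}

In this section we fix some entries of a chain table to obtain a polytope, and we count the points where it meets a quadric. We use the constants
\[
\eps=2^{-m-3}\,3^{-90},\qquad k=m+184,\qquad \rho=2^{1-k}\eps^{-1}=(3/4)^{90}.
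\]
Then $\ell-k=2^m-m-185$ is the number $N$ of Theorem \ref{thm:main}, and $N\geq2^{m-1}$ since $m\geq9$. Observe that $\rho$ does not depend on $m$.

Take unknowns $t_i,s_i,d_i,d_i'\in[-1,1]$ for $i\in[\ell]$, subject to
\begin{equation}\label{eq:system}
\begin{aligned}
&d_i=0,\qquad d_i'=0 &&(1\leq i\leq k),\\
&t_i-t_{i-1}=0,\qquad s_i-2s_{i-1}=0 &&(1<i\leq k),\\
&t_i+d_i-3t_{i-1}=1-\rho,\qquad t_i+d_i'+3t_{i-1}=1-\rho\quad &&(k<i\leq\ell),\\
&s_i+2t_i-9s_{i-1}=-\rho &&(k<i\leq\ell),\\
&t_\ell=0,\qquad s_\ell=0.
\end{aligned}
\end{equation}
The first $k$ steps only rescale. Each later step is a fold in the spirit of \cite{bn,yar}.

\begin{lemma}\label{lem:fold}
Exactly $2^N$ solutions of \eqref{eq:system} satisfy $s_1=\eps t_1^2$. There is one for each choice of the signs of $t_k,\ldots,t_{\ell-1}$, and it has $|t_i|\geq\rho/6$ for $k\leq i<\ell$.
\end{lemma}

\begin{proof}
Since $d_i,d_i'\leq1$, the third line of \eqref{eq:system} gives $3|t_{i-1}|\leq t_i+\rho$ for $k<i\leq\ell$. Put $h_i=\rho s_i-t_i^2$. The fourth line gives
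\[
9h_{i-1}=h_i+\left[(t_i+\rho)^2-9t_{i-1}^2\right]\qquad(k<i\leq\ell).
\]
Each bracket is nonnegative and $h_\ell=0$. Since $t_1=t_k$ and $s_1=2^{1-k}s_k$, the equation $s_1=\eps t_1^2$ says that $h_k=0$. It therefore holds if and only if every bracket vanishes, that is,
\[
t_{i-1}=\pm\frac{t_i+\rho}{3}\qquad(k<i\leq\ell).
\]
Starting from $t_\ell=s_\ell=0$, a choice of these $N$ signs determines all the unknowns. By downward induction $|t_i|\leq\rho/2$. Hence $t_{i-1}$ has the chosen sign and absolute value at least $\rho/6$.

It remains to check that each choice gives values in $[-1,1]$. For $i\geq k$ we have $s_i=t_i^2/\rho\in[0,\rho/4]$, and the earlier $s_i$ are obtained by halving. For $i>k$, the numbers $d_i$ and $d_i'$ are $1$ and $1-2(t_i+\rho)$ in some order, and $0\leq2(t_i+\rho)\leq3\rho\leq2$.
\end{proof}

We now write \eqref{eq:system} as a list of prescribed entries of a chain table. Let the $18$ numbers $\xi_{i,a}$ be three copies of $t_i$, three copies of $-t_i$, nine copies of $s_i$, one copy of $-s_i$, and $d_i,d_i'$. To make the copies agree, require that each copy of $t_i$ and each copy of $-t_i$ have sum zero, and likewise for $s_i$ and $-s_i$. Each of these equations, and each equation in \eqref{eq:system}, sets an expression of the form \eqref{eq:read} equal to a constant. So each prescribes one entry of $g$.

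\begin{defn}\label{def:polytope}
Fix two distinct tags $v_0,v_0'$ that are not of class $\{1\}$. Let $O$ consist of the cells just described, the cells at which Definition \ref{def:chain} prescribes the value $0$, and the cell $(\emptyset,\{v_0,v_0'\})$, at which we also prescribe $0$. Write $\gamma(y)$ for the value prescribed at $y\in O$, and put
\[
\fP=\{g\in\cL(\Gamma):\ g=\gamma\text{ on }O,\ \ |g(y)|\leq\omega(y)\text{ for all }y\}.
\]
\end{defn}

By Proposition \ref{prop:chain}, the points of $\fP$ correspond bijectively to the solutions of \eqref{eq:system}. Solutions exist, so no cell is given two different values, and $|\gamma|\leq\omega$ on $O$. All values of $\gamma$ lie in $\{0,\pm\rho,\pm(1-\rho)\}$.

We single out six cells of the form $(\emptyset,W)$. The first three use tags of class $\{1\}$. For $y_1$ and $y_2$, the set $W$ consists of the tag of the first and of the second copy of $s_1$, respectively. For $y_3$, it consists of the tags of one copy of $s_1$ and one copy of $-t_1$. For $y_4,y_5,y_6$, choose three different sets $W$ of size $4$ with no tag of class $\{1\}$. The only equations imposed at $x_0=\emptyset$ are $d_1=0$, $d_1'=0$ and the copy relations for $i=1$, so none of the six cells is in $O$. On $\fP$ we have
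\begin{equation}\label{eq:ports}
g(y_1)=g(y_2)=s_1,\qquad g(y_3)=t_1-s_1.
\end{equation}
The cells $y_4,y_5,y_6$ have capacity $8$, and every chain table vanishes on them.

\section{Simplicial complex models with many estimates}\label{sec:model}

In this section we realize the points of $\fP$ with $s_1=\eps t_1^2$ as maximum likelihood estimates. The data will prescribe the entries in $O$, and the independence of two random variables will supply the quadric.

\subsection{Unobserved cells}
Split the random vector as $X=(X',X'')$, and let $\hat P$ be the empirical distribution of the data $u$.

\begin{defn}
A distribution $P$ is \emph{matched} to $u$ if
\begin{enumerate}
\item under $P$ the coordinates of $X'$ are independent, and each has the same law as under $\hat P$;
\item $X''$ has the same conditional law given $X'=x'$ under $P$ and $\hat P$, for every $x'$ with $\hat P(X'=x')>0$.
\end{enumerate}
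\end{defn}

\begin{lemma}\label{lem:matched}
Suppose that the coordinates of $X'$ form a face of $\Sigma$, and that $\cm_\Sigma$ contains a distribution matched to $u$. Then the maximum likelihood estimates are exactly the distributions in $\cm_\Sigma$ that are matched to $u$.
\end{lemma}

\begin{proof}
For $P\in\cm_\Sigma$ with positive likelihood, the log-likelihood divided by the total count is
\[
\sum_l\sum_a\hat P(X'_l=a)\log P(X'_l=a)
+\sum_{x'}\hat P(x')\sum_{x''}\hat P(x''\mid x')\log P(x''\mid x'),
\]
where $x'$ ranges over the observed values. By Gibbs' inequality, each inner sum is largest exactly when its two laws agree. The matched distributions are those that maximize all the inner sums at once.
\end{proof}

\begin{ex}
Let $\Sigma$ have facets $\{1,2\}$ and $\{3\}$, and observe $000$ and $110$ once each. Every estimate makes $(X_1,X_2)$ uniform and has $X_3=0$ when $X_1=X_2$. The laws of $X_3$ given the unobserved values $01$ and $10$ are arbitrary, so the estimates form a square.
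\end{ex}

\subsection{The model and the data}
Let $Y$ be a random cell of $\{0,1\}^{[m]\sqcup T}$, and let $Z=(Z_1,\ldots,Z_4)$ and $A,B,C$ have entries $\pm1$. This makes $m+90+7=n$ binary random variables. We take $X'=(Y,Z)$ and $X''=(A,B,C)$.

\begin{defn}\label{def:sigma}
The simplicial complex $\Sigma$ is generated by
\begin{enumerate}
\item the set of all coordinates of $Y$ and $Z$;
\item the sets $S\cup\{A\}$ with $S\in\Gamma$;
\item $\{B,Z_1\}$, $\{B,Z_2\}$, $\{C,Z_3\}$ and $\{C,Z_4\}$;
\item $\{A,B,C\}$.
\end{enumerate}
\end{defn}

For $y\in O$ we will observe all sixteen pairs $(y,z)$. For $y\notin O$ we will observe all but one, namely $(y,z_y)$. Table \ref{tab:labels} defines $z_y$, and also a law $\lambda_y$ under which $A,B,C$ are independent.

\begin{table}[ht]
\caption{The vector $z_y$ and the law $\lambda_y$ for $y\notin O$. A sign denotes the constant $\pm1$, and $*$ denotes a uniform variable.}\label{tab:labels}
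\begin{tabular}{|c|c|ccc|}
\hline
$y$ & $z_y$ & $A$ & $B$ & $C$\\
\hline
$y_1$ & $(-,+,+,-)$ & $*$ & $-$ & $+$\\
$y_2$ & $(+,-,-,+)$ & $*$ & $+$ & $-$\\
$y_3$ & $(-,+,-,+)$ & $*$ & $-$ & $-$\\
$y_4$ & $(+,+,+,+)$ & $+$ & $*$ & $*$\\
$y_5$ & $(-,-,+,-)$ & $+$ & $*$ & $+$\\
$y_6$ & $(+,-,-,-)$ & $+$ & $+$ & $*$\\
all others & $(+,-,+,-)$ & $*$ & $+$ & $+$\\
\hline
\end{tabular}
\end{table}

Define weights $w_y(z)$, and laws $\nu_{y,z}$ on $\{\pm1\}^3$, as follows.
\begin{itemize}
\item Let $y\in O$. Put $w_y(z)=3$ for $z=\pm(1,1,1,1)$ and $w_y(z)=2$ otherwise. For all $z$, put
\[
\nu_{y,z}(a,b,c)=\frac18\left(1+\frac{\gamma(y)}{16\,\omega(y)}\,a(1+b)(1+c)\right).
\]
\item Let $y\notin O$. Put $w_y(z_y)=0$, put $w_y(z)=3$ at the four neighbors of $z_y$, and put $w_y(z)=2$ otherwise. Let $\nu_{y,-z_y}=\lambda_y$. For the fourteen vectors $z\neq\pm z_y$, put
\[
\nu_{y,z}(a,b,c)=\frac{1-\lambda_y(a,b,c)}7.
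\]
\end{itemize}
In both cases $\sum_z w_y(z)=34$ and $\sum_z w_y(z)\,z=0$. The data are
\[
u(y,z,a,b,c)=K_0\,\omega(y)\,w_y(z)\,\nu_{y,z}(a,b,c),
\]
read as $0$ when $z=z_y$. The products $\omega\, w\,\nu$ lie in a finite set of rational numbers that does not depend on $m$. We take $K_0$ to be a common denominator, so the counts are integers bounded by an absolute constant.

The empirical law of $Y$ is proportional to $\omega$. It is therefore the product distribution
\[
\mu(x,W)=2^{-m}\,3^{-90}\,2^{\#W}=16\,\eps\,\omega(x,W).
\]
Each $Z_l$ has empirical mean $0$. So a distribution is matched to $u$ exactly when $(Y,Z)$ has probabilities $\mu(y)/16=\eps\,\omega(y)$, and $(A,B,C)$ has conditional law $\nu_{y,z}$ at each observed pair $(y,z)$. The only freedom is the conditional law $\eta_y$ of $(A,B,C)$ at $(y,z_y)$, for $y\notin O$.

Below, $\ee[\varphi;Y=y]$ is the expectation of $\varphi$ times the indicator of $Y=y$, and $\eta_y[\varphi]$ is the mean of $\varphi$ under $\eta_y$.

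\begin{prop}\label{prop:bijection}
The rule $g(y)=\eps^{-1}\,\ee[A;Y=y]$ defines a bijection from the distributions in $\cm_\Sigma$ that are matched to $u$ onto the points of $\fP$ with $s_1=\eps t_1^2$.
\end{prop}

\begin{proof}
We first compute the moments of an arbitrary matched distribution. If $y\in O$, then $g(y)=\gamma(y)$. In this case each $\varphi\in\{B,C,BC\}$ has conditional mean zero at every pair $(y,z)$, and $\ee[A\varphi;Y=y]=\eps g(y)$.

If $y\notin O$ and $\varphi$ is a nonconstant squarefree monomial in $A,B,C$, put
\[
\Delta_y(\varphi)=\omega(y)\bigl(\eta_y[\varphi]-\lambda_y[\varphi]\bigr).
\]
The conditional mean of $\varphi$ is $\eta_y[\varphi]$ at $z_y$ and $\lambda_y[\varphi]$ at $-z_y$. It is $-\lambda_y[\varphi]/7$ at the other fourteen vectors, which come in antipodal pairs. Hence
\begin{equation}\label{eq:moments}
\ee[\varphi;Y=y]=\eps\,\Delta_y(\varphi),\qquad
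\ee[\varphi Z_l;Y=y]=\eps\, z_{y,l}\,\Delta_y(\varphi).
\end{equation}

A matched distribution satisfies the statement of type (1) in Definition \ref{def:sigma}. We translate the other three types in turn, each time assuming the earlier ones.

\smallskip
\emph{Type (2).} These statements hold if and only if $A$ is independent of $Y_S$ for all $S\in\Gamma$, that is, if and only if $\eps g-\ee[A]\,\mu\in\cL(\Gamma)$. The four cells $(\emptyset,W)$ with $W\subseteq\{v_0,v_0'\}$ lie in $O$ and have $\gamma=0$. The sum over these cells is an entry of a margin that must vanish, which forces $\ee[A]=0$. Conversely, $g\in\cL(\Gamma)$ implies $\ee[A]=\eps\sum_y g(y)=0$. So the statements of type (2) are equivalent to $g\in\cL(\Gamma)$.

In that case $g$ is a chain table, so it vanishes at $y_4,y_5,y_6$. Since $g(y)=\Delta_y(A)$ for $y\notin O$, we obtain
\begin{equation}\label{eq:A}
\eta_y[A]=1\quad\text{for }y\in\{y_4,y_5,y_6\},\qquad
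\eta_y[A]=\frac{g(y)}{\omega(y)}\quad\text{for all other }y\notin O.
\end{equation}
In particular $|g|\leq\omega$, so $g\in\fP$.

\smallskip
\emph{Type (3).} The two statements about $B$ say that $\ee[BZ_1]=\ee[BZ_2]=0$. Whenever $z_{y,1}\neq z_{y,2}$, we have $B=z_{y,1}$ under $\lambda_y$. So \eqref{eq:moments} gives
\[
\ee[BZ_1]-\ee[BZ_2]=2\eps\sum_{\substack{y\notin O\\ z_{y,1}\neq z_{y,2}}}\omega(y)\bigl(z_{y,1}\,\eta_y[B]-1\bigr).
\]
No term of this sum is positive, so the sum vanishes only if every term does. Then $\Delta_y(B)=0$ except possibly at $y_4$ and $y_5$, and $\ee[BZ_1]=\eps(\Delta_{y_4}(B)-\Delta_{y_5}(B))$. The same argument applies to $C$. Thus the statements of type (3) are equivalent to the following two conditions:
\begin{gather}
\text{if $B$ or $C$ is constant under $\lambda_y$, it equals the same constant under $\eta_y$;}\label{eq:frozen}\\
\Delta_{y_4}(B)=\Delta_{y_5}(B),\qquad \Delta_{y_4}(C)=\Delta_{y_6}(C).\label{eq:balance}
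\end{gather}

\smallskip
\emph{Type (4).} Let $\varphi\in\{B,C,BC\}$ and consider $\ee[A\varphi-\varphi;Y=y]$. For $y\in O$ it equals $\eps g(y)$. At $y_4,y_5,y_6$ it equals $0=\eps g(y)$, because $A=1$ under both $\eta_y$ and $\lambda_y$. At every other cell, \eqref{eq:frozen} shows that it equals $\pm\eps g(y)$, where the sign is the value of $\varphi$ under $\lambda_y$. That sign is negative exactly at $y_1,y_3$ for $B$, at $y_2,y_3$ for $C$, and at $y_1,y_2$ for $BC$. Summing over $y$, and using $\sum_y g(y)=0$ and \eqref{eq:ports}, we find
\[
\ee[AB]=\ee[B]-2\eps t_1,\qquad
\ee[AC]=\ee[C]-2\eps t_1,\qquad
\ee[ABC]=\ee[BC]-4\eps s_1.
\]
Since $\ee[A]=0$, the variables $A,B,C$ are mutually independent if and only if these three moments vanish and $\ee[BC]=\ee[B]\,\ee[C]$. This is equivalent to $s_1=\eps t_1^2$ together with
\begin{equation}\label{eq:BC}
\ee[B]=\ee[C]=2\eps t_1,\qquad \ee[BC]=4\eps s_1.
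\end{equation}

\smallskip
We have shown that the rule maps into the stated set. Now let $g\in\fP$ satisfy $s_1=\eps t_1^2$. Its preimages correspond to the families $(\eta_y)$ that satisfy \eqref{eq:A}--\eqref{eq:BC}, and we must show that there is exactly one.

Away from $y_4,y_5,y_6$, conditions \eqref{eq:A} and \eqref{eq:frozen} determine $\eta_y$, and it is a probability law because $|g|\leq\omega$. These cells contribute nothing to the moments in \eqref{eq:BC}. At the three remaining cells we have $A=1$, and also $C=1$ at $y_5$ and $B=1$ at $y_6$. So $\Delta_{y_5}(BC)=\Delta_{y_5}(B)$ and $\Delta_{y_6}(BC)=\Delta_{y_6}(C)$. As these cells have capacity $8$, conditions \eqref{eq:balance} and \eqref{eq:BC} become
\[
\eta_{y_4}[B]=\eta_{y_5}[B]=\eta_{y_4}[C]=\eta_{y_6}[C]=\frac{t_1}8,\qquad
\eta_{y_4}[BC]=\frac{4s_1-2t_1}8.
\]
These moments determine the three laws. The laws exist because $|t_1|\leq1$ and $2|t_1|+|4s_1-2t_1|\leq8$.
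\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:gray}(3), the complex $\Sigma$ has at most $18m+\binom{90}2+6$ facets, and we have seen that the counts are bounded. By Lemma \ref{lem:fold} and Proposition \ref{prop:bijection}, the model contains exactly $2^N$ distributions matched to $u$. By Lemma \ref{lem:matched} these are the maximum likelihood estimates. This proves (1).

For (2), index the estimates by the sign vectors in Lemma \ref{lem:fold}. A Hamming ball of radius $N/4$ has at most $2^{H(1/4)N}\leq2^{5N/6}$ elements, where $H$ is the binary entropy function. So we can greedily choose at least $2^{N/6}$ sign vectors, any two of which differ in at least $N/4$ places. Let $g$ and $g'$ be the tables of two of them. By \eqref{eq:read}, the $t_i$ are entries of the table at distinct cells, and each differing sign changes such an entry by at least $\rho/3$. The total variation distance between the two estimates is therefore at least
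\[
\frac\eps2\sum_y|g(y)-g'(y)|\ \geq\ \frac{\eps\rho N}{24}\ \geq\ \frac{2^{-184}}{24},
\]
where the last step uses $N\geq2^{m-1}$.
\end{proof}

\subsection{Counting maxima and comparing degrees}
Consider all marginal independence models on $n$ binary random variables. Let $\alpha(n)$ be the largest size of a finite set that occurs as the set of all maximum likelihood estimates. Let $\beta(n)$ be the largest number of strict local maxima for strictly positive data, and let $\kappa(n)$ be the largest ML degree.

\begin{cor}
For $n\geq106$,
\[
2^{2^{n-98}}\leq\alpha(n)\leq\beta(n)\leq\kappa(n)\leq6^{2^n}.
\]
The lower bound on all three numbers holds for a single simplicial complex model, whose projective closure has degree at most $n!$.
\end{cor}

\begin{proof}
When there are finitely many global maxima, each is a strict local maximum. So the inequalities follow from Theorem \ref{thm:main} and Propositions \ref{prop:perturb} and \ref{prop:bezout}. By \cite[Theorem 10]{bps}, the projective closure of a binary model $\cm_\Sigma$ is a cone over the toric variety whose exponent vectors are the indicator vectors of the faces of $\Sigma$. Its degree is the normalized volume of their convex hull. This polytope lies in the unit cube, whose normalized volume is $n!$.
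\end{proof}

\begin{rmk}
We have not tried to optimize the constants, and they are far too extreme to say anything about tables of practical size. The data are also chosen for the purpose, so the result does not describe a large sample drawn from a distribution in the model. The upper bound applies to the bidirected graph models of \cite{dr}, but our construction does not. We leave open whether those models can also have $2^{\Omega(2^n)}$ strict local maxima.
\end{rmk}

\end{document}
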